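\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bone}{\mathbf{1}}

\title{Sharp Nonasymptotic Rates for the EM Iteration\\
on Linear Systems with a Positive Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the EM iteration for a nonnegative linear system, of any shape and rank, that has a positive solution. We prove that the Kullback--Leibler divergence to the limit contracts by an explicit factor at every step, and we bound the number of steps that precede the asymptotic rate. Both bounds are attained up to absolute constants. For the uniform initial guess, we construct sparse, well-conditioned systems whose initial phase lasts almost the square of the time suggested by the previously known rate. When the matrix has full column rank, a small change to the update removes this phase at the cost of a logarithmic factor in the rate.
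\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in statistics and imaging lead to a linear system
\begin{equation}\label{eq:ls}
Ax=b,
\end{equation}
in which $A=(a_{ij})$ is a nonnegative $m_1\times m_2$ matrix without zero columns and $b$ is positive. After rescaling, $b$ and the columns of $A$ are probability vectors. We use this normalization throughout and assume $m_2\ge2$. From a positive probability vector $x_0$, the \emph{EM iteration} is
\begin{equation}\label{eq:em}
x_{n+1}=x_n\circ g_n,\qquad g_n=A^T(b/b_n),\qquad b_n=Ax_n,
\end{equation}
where $\circ$ and $/$ act componentwise. It is also known as the Richardson--Lucy algorithm \cite{richardson,lucy}. A step costs two matrix-vector products, which suits sparse problems. Its use as a linear solver is developed in \cite{vardilee,walker,cw}.

We first recall what is known about its speed. If \eqref{eq:ls} has a nonnegative solution, then $x_n$ converges to a solution $x^*$; see \cite{ct,vsk}. Global estimates of order $1/n$ are available for the objective \cite{zhao} and, through the connection with mirror descent, for measures of stationarity \cite{kunstner,clerc}. Near a nondegenerate limit the rate is geometric and is determined by the Jacobian of the update. This local theory goes back to \cite{dlr}; see \cite{hero,wang} for later accounts.

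The closest work is that of Chae and Walker \cite{cw}. Let $D$ be the Kullback--Leibler (KL) divergence and put $D_n=D(x^*,x_n)$. Their Theorem 2.1 states that, if $A$ is nonsingular and $x^*>0$, then
\begin{equation}\label{eq:cw}
D_{n+1}\le(1-\delta)D_n\quad\text{for all }n\ge N,
\qquad \delta=\frac{\min_jx_j^*}{3\|A^{-1}\|_1^2},
\end{equation}
for some unspecified $N$. For singular matrices their rate is sublinear. Geometric rates without a rank condition have been obtained for other algorithms, by Malitsky and Posch \cite{mp} for entropic mirror descent and by Chirinos-Rodr\'iguez et al.\ \cite{cdfs} for Bregman proximal gradient methods.

In this paper we assume only that \eqref{eq:ls} has a positive solution. The limit $x^*$ is then positive, and the definition of $\delta$ extends to matrices of any shape and rank. The initial phase turns out to be controlled by
\[
\Lambda=1+\max_j\Big|\log\frac{x_j^*}{x_{0,j}}\Big|+5D_0\max_{i,j}\frac{a_{ij}}{b_i}.
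\]
We prove that $D_{n+1}\le\{1-\delta/(144\Lambda)\}D_n$ for every $n\ge0$. We also prove that \eqref{eq:cw} holds, with $3\delta$ in place of $\delta$, for some $N\le(7\Lambda+900)/\delta$. From then on, our bound on $D_{n+1}/D_n$ approaches the value given by linearization at an explicit geometric speed. A family of $2\times2$ systems attains both orders, $\delta/\Lambda$ and $\Lambda/\delta$.

A long initial phase need not come from a poor initial guess. For every $\theta>0$ we construct nonsingular systems of fixed dimension, with $\|A^{-1}\|_1\le10$ and $\delta\to0$, for which \eqref{eq:cw} requires $N$ of order at least $\delta^{-2+\theta}$ when $x_0$ is uniform. Finally, for matrices of full column rank, we give a modified update that contracts $D_n$ by $1-\delta/\{2\log(1/\delta)\}$ at every step after the first, whatever the positive initial guess.

These results are proved in Section~\ref{sec:main}. Section~\ref{sec:comparison} compares them with earlier guarantees, and Section~\ref{sec:discussion} discusses their scope.

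\subsection*{Notation}
Scalar functions and inequalities are applied to vectors componentwise, and $\bone$ is the vector of ones. We write $\|\cdot\|_q$ for the $\ell_q$-norm and the induced matrix norm. For a positive probability vector $p$, let $\langle u,v\rangle_p=\sum_ip_iu_iv_i$ and $\|u\|_p^2=\langle u,u\rangle_p$; only $p=b$ and $p=x^*$ will occur. With $\varphi(t)=t-1-\log t$, positive probability vectors satisfy
\[
D(p,q)=\sum_ip_i\log(p_i/q_i)=\sum_ip_i\varphi(q_i/p_i).
\]
Finally, $F_n=D(b,b_n)$ and $\Delta_n=D_n-D_{n+1}$.

\section{A geometric rate from the first iteration}\label{sec:main}

\subsection{Rate for nonnegative systems}

Assume that $Ay=b$ for some $y>0$. We use the classical facts that $x_n$ converges to a solution $x^*$ and that, for every such $y$,
\begin{equation}\label{eq:classical}
F_{n+1}\le F_n,\qquad D(y,x_{n+1})\le D(y,x_n)-F_n;
\end{equation}
see \cite{ct,vsk} and \cite[Section 2.1]{cw}. They imply $y_j\varphi(x_j^*/y_j)\le D(y,x_0)$, so
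\begin{equation}\label{eq:apriori}
x_j^*\ge y_j\exp\{-1-D(y,x_0)/y_j\}>0 .
\end{equation}
Taking $y=x^*$ in \eqref{eq:classical} gives $F_n\le\Delta_n$ and $F_n\le D_0/(n+1)$.

Let $\alpha$ be the least constant such that every $c$ in the range of $A$ can be written as $c=Ah$ with $\|h\|_1\le\alpha\|c\|_1$. Then $\alpha\ge1$, and $\alpha=\|A^{-1}\|_1$ when $A$ is nonsingular. Define
\[
\mu=\min_jx_j^*,\qquad
\Gamma=\max_{i,j}\frac{a_{ij}}{b_i},\qquad
R=\|\log(x^*/x_0)\|_\infty,
\]
and
\[
\delta=\frac{\mu}{3\alpha^2},\qquad \Lambda=1+R+5\Gamma D_0 .
\]
Note that $\mu\le1/2$ and $1\le\Gamma\le1/\mu$.

Let $Kf=A(x^*\circ f)/b$. Since $\langle Kf,w\rangle_b=\langle f,A^Tw\rangle_{x^*}$, the adjoint of $K$ for these inner products is $A^T$. Both maps are contractions by Jensen's inequality. Thus $P=A^TK$ is self-adjoint, its spectrum lies in $[0,1]$, and $P\bone=\bone$. Let $\lambda$ be its least positive eigenvalue. In the coordinates $\bone-x/x^*$ the Jacobian of \eqref{eq:em} at $x^*$ is $I-P$, so linearization suggests the factor $(1-\lambda)^2$ for $D_n$.

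We shall use Pinsker's inequality $\|p-q\|_1^2\le2D(p,q)$ and the bounds
\begin{equation}\label{eq:phi}
\frac{(t-1)^2}{2\max(1,t)}\le\varphi(t)\le\frac{(t-1)^2}{2\min(1,t)},
\qquad |\log t|\le\varphi(t)+\sqrt{2\varphi(t)} .
\end{equation}
The first two follow from $\varphi(t)=\int_1^t(s-1)s^{-1}ds$. The third follows from the first when $t\le1$, and from $\varphi(t)\ge(\log t)^2/2$ when $t\ge1$. We also use that a vector $h$ whose entries sum to zero satisfies $\|h\|_\infty\le\|h\|_1/2$, and hence $\|h\|_2^2\le\|h\|_1^2/2$. Two lemmas prepare for the main theorem.

\begin{lemma}\label{lem:linear}
Every $w$ in the range of $K$ satisfies
\[
\|w\|_b\le\alpha\|A^Tw\|_\infty
\quad\text{and}\quad
\|w\|_b^2\le\lambda^{-1}\|A^Tw\|_{x^*}^2 .
\]
Moreover, $\lambda\ge2\mu/\alpha^2=6\delta$.
\end{lemma}

\begin{proof}
Let $w=Kf$, and choose $h$ with $Ah=b\circ w$ and $\|h\|_1\le\alpha\|b\circ w\|_1\le\alpha\|w\|_b$. The first bound follows from $\|w\|_b^2=h^TA^Tw$. The second is the inequality $\lambda\langle f,Pf\rangle_{x^*}\le\langle f,P^2f\rangle_{x^*}$.

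The last claim is clear if $\lambda=1$. Otherwise let $f$ be an eigenvector for $\lambda$. It is orthogonal to $\bone$, so the entries of $h$ sum to zero. It is also orthogonal to $\ker K$, which contains $h/x^*-f$. Therefore
\[
\|f\|_{x^*}^2\le\|h/x^*\|_{x^*}^2\le\frac{\|h\|_1^2}{2\mu}
\le\frac{\alpha^2\lambda}{2\mu}\|f\|_{x^*}^2 . \qedhere
\]
\end{proof}

Next, split the logarithmic step into a term linear in the relative residual and a remainder:
\begin{equation}\label{eq:split}
\log g_n=A^Tv_n+\xi_n,\qquad v_n=\bone-b_n/b=K(\bone-x_n/x^*).
\end{equation}
The remainder is controlled by the progress made in the same step, however far $x_n$ is from $x^*$.

\begin{lemma}\label{lem:remainder}
For every $n\ge0$, we have $\xi_n^Tx^*=\Delta_n$ and
\[
0\le A^T\varphi(b_n/b)\le\xi_n\le5\Gamma\Delta_n\bone .
\]
If $b_n\ge b/2$, then also $\Delta_n\le3F_n$.
\end{lemma}

\begin{proof}
Put $r=b_n/b$ and $s=A^Tr$, and drop the subscript $n$. Then $g=A^T(1/r)$ and $\xi=\log g+s-\bone$. The identity holds because $\Delta=\sum_jx_j^*\log g_j$ and $s^Tx^*=1$. Jensen's inequality gives $\log g\ge-A^T\log r$, which is the lower bound for $\xi$. It also gives $s\ge1/g$, so $\xi\ge\varphi(1/g)$.

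Let $\kappa(t)=\varphi(t)/\varphi(1/t)$, with $\kappa(1)=1$. This function is increasing because $\varphi(e^u)=u^2\int_0^1(1-y)e^{uy}dy$. Direct evaluation shows $\kappa(2)<2$ and $\kappa(e^2)<4$. Define
\begin{equation}\label{eq:G}
G=A^T\{\varphi(r)+\varphi(1/r)\}=g+s-2\cdot\bone=\xi+\varphi(g).
\end{equation}
If $r\ge\bone/2$, then $\Delta\le G^Tx^*\le\{1+\kappa(2)\}F$, which proves the last assertion.

Now let $\gamma=\max_jg_j$. Since $\varphi(g)\le\kappa(\gamma)\varphi(1/g)\le\kappa(\gamma)\xi$ and $a_{ij}\le\Gamma b_i$, we have
\begin{equation}\label{eq:Gmax}
\max_jG_j\le\Gamma\,G^Tx^*\le\{1+\kappa(\gamma)\}\Gamma\Delta .
\end{equation}
At an index where $g_j=\gamma$, \eqref{eq:G} gives $G_j\ge\{1+\kappa(\gamma)\}\varphi(1/\gamma)$. Hence $\varphi(1/\gamma)\le\Gamma\Delta$, and so $\log\gamma\le1+\Gamma\Delta$.

If $\Gamma\Delta\le1$, then $\gamma\le e^2$, and \eqref{eq:Gmax} yields $\xi_j\le G_j\le5\Gamma\Delta$. If $\Gamma\Delta>1$, we use
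\[
s_j/2-1\le\varphi(s_j)\le\sum_ia_{ij}\varphi(r_i)\le\Gamma F\le\Gamma\Delta
\]
to obtain $\xi_j\le\log\gamma+s_j-1\le3\Gamma\Delta+2\le5\Gamma\Delta$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume that the normalized nonnegative system \eqref{eq:ls} has a positive solution. Let $(x_n)$ be given by \eqref{eq:em} with $x_0>0$, and let $x^*$ be its limit. Then
\begin{equation}\label{eq:global}
D_{n+1}\le\Big(1-\frac{\delta}{144\Lambda}\Big)D_n\qquad\text{for all }n\ge0 .
\end{equation}
The first index $N$ with $D_N\le\mu/900$ satisfies
\begin{equation}\label{eq:N}
N\le\frac{7\Lambda+900}{\delta},
\end{equation}
and for all $n\ge N$,
\begin{equation}\label{eq:local}
D_{n+1}\le\Big\{1-\lambda(2-\lambda)\Big(1-\tfrac12e^{-\lambda(n-N)/4}\Big)\Big\}D_n
\le(1-3\delta)D_n .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a decreasing energy.} Put
\[
d_n=D_n/\mu,\qquad u_n=\log(x^*/x_n),\qquad
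\psi_n=\varphi(x_n/x^*),\qquad \zeta_n=\sum_{k\ge n}\xi_k .
\]
By Lemma~\ref{lem:remainder} the series converges and $\|\zeta_0\|_\infty\le5\Gamma D_0$. Both $\psi_n$ and $\zeta_n$ are nonnegative, and $\psi_n^Tx^*=\zeta_n^Tx^*=D_n$. Their entries are therefore at most $d_n$, and
\begin{equation}\label{eq:small}
\|\psi_n\|_{x^*}^2\le d_nD_n,\qquad\|\zeta_n\|_{x^*}^2\le d_nD_n .
\end{equation}
Since $u_n=\sum_{k\ge n}\log g_k$, it follows from \eqref{eq:split} that $\sum_{k\ge n}A^Tv_k$ converges. By Lemma~\ref{lem:linear}, so does $w_n=\sum_{k\ge n}v_k$. This vector lies in the range of $K$ and satisfies $A^Tw_n=u_n-\zeta_n$. As $u_n^Tx^*=\zeta_n^Tx^*$, we find
\begin{equation}\label{eq:S}
S_n:=\langle w_n,v_n\rangle_b=(u_n-\zeta_n)^T(x^*-x_n)=D(x_n,x^*)+\zeta_n^Tx_n\ge0 .
\end{equation}

Define $E_n=\|w_n\|_b^2+\sum_{k\ge n}\|v_k\|_b^2$. Because $b_k\le\Gamma b$, \eqref{eq:phi} gives $\|v_k\|_b^2\le2\Gamma F_k$. With the first bound of Lemma~\ref{lem:linear}, this shows that
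\[
E_0\le\alpha^2(R+5\Gamma D_0)^2+2\Gamma D_0\le\alpha^2\Lambda^2 .
\]
Expanding the squared norm of $w_{n+1}=w_n-v_n$, we obtain
\begin{equation}\label{eq:energy}
E_{n+1}=E_n-2S_n,\qquad\text{and hence}\qquad\|w_n\|_b^2\le E_n\le\alpha^2\Lambda^2 .
\end{equation}
By \eqref{eq:phi} and \eqref{eq:small}, $\|u_n-\zeta_n\|_{x^*}\le(\sqrt2+2\sqrt{d_n})\sqrt{D_n}$. The rest of Lemma~\ref{lem:linear} now gives a second estimate,
\begin{equation}\label{eq:w}
\|w_n\|_b^2\le8\lambda^{-1}D_n\max(1,2d_n)\le4\alpha^2d_n\max(1,2d_n).
\end{equation}

\emph{Step 2: contraction at every iteration.} Let $n_1$ be the first index with $F_n\le1/(2\alpha^2\Gamma^2)$. For $n<n_1$ we have $\Delta_n\ge1/(2\alpha^2\Gamma^2)$. Thus
\begin{equation}\label{eq:n1}
n_1\le2\alpha^2\Gamma^2D_0\le\frac{2\Lambda}{15\delta}.
\end{equation}
For the same $n$ it follows that $\Delta_n\ge15\delta D_n/(2\Lambda)$, which implies \eqref{eq:global}, and that $D_n^2\le\alpha^2\Lambda^2\Delta_n$.

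Let $n\ge n_1$. By Pinsker's inequality and the monotonicity of $F_n$, we can write $b-b_n=Ah$ with $\|h\|_1\le1/\Gamma$. The entries of $h$ sum to zero, so
\[
|v_{n,i}|=\Big|\sum_j\Big(\frac{a_{ij}}{b_i}-\frac\Gamma2\Big)h_j\Big|\le\frac12 .
\]
Consequently $\|v_n\|_b^2\le3F_n$ by \eqref{eq:phi}. For $k\ge n$, Lemma~\ref{lem:remainder} gives
\[
\xi_k^Tx_n\ge\sum_ib_{n,i}\,\varphi(b_{k,i}/b_i)\ge F_k/2\ge\Delta_k/6 .
\]
Summing over $k$ in \eqref{eq:S}, and then using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:key}
S_n\ge D_n/6\qquad\text{and}\qquad D_n^2\le108\|w_n\|_b^2\,\Delta_n\qquad(n\ge n_1).
\end{equation}
We have $\|w_n\|_b^2\le4\alpha^2\Lambda d_n$. For $d_n\le1/2$ this follows from \eqref{eq:w}. For $d_n>1/2$, take the geometric mean of the bounds in \eqref{eq:energy} and \eqref{eq:w}. Substitution in \eqref{eq:key} gives $\Delta_n\ge\mu D_n/(432\alpha^2\Lambda)$, which is \eqref{eq:global}.

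\emph{Step 3: length of the initial phase.} Suppose that $n\ge n_1$ and $d_n>1/2$. Then $D_n\le d_n^2$, so $E_n\le8\alpha^2d_n^2+3D_n\le11\alpha^2d_n^2$. By \eqref{eq:energy} and \eqref{eq:key},
\[
\sqrt{E_n}-\sqrt{E_{n+1}}\ge\frac{S_n}{\sqrt{E_n}}\ge\frac{\mu}{20\alpha}.
\]
There are therefore at most $20\alpha^2\Lambda/\mu=20\Lambda/(3\delta)$ such indices. Together with \eqref{eq:n1}, this shows that the first $n_2\ge n_1$ with $d_{n_2}\le1/2$ is at most $7\Lambda/\delta$. For $n\ge n_2$, \eqref{eq:w} and \eqref{eq:key} give $\Delta_n\ge\delta D_n/144$. Since $144\log450<880$, at most $900/\delta$ further steps bring $d_n$ down to $1/900$. This proves \eqref{eq:N}.

\emph{Step 4: the final rate.} Fix $n\ge N$. Write $\eta=\sqrt{d_n}\le1/30$, $\rho=2\eta$, $f=\bone-x_n/x^*$, $g=g_n$ and $v=v_n=Kf$. By \eqref{eq:phi}, $f_j^2\le2(1+|f_j|)\eta^2$. Hence $\|v\|_\infty\le\|f\|_\infty\le\rho$. From \eqref{eq:G},
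\[
\Delta_n=\sum_i\frac{b_iv_i^2}{1-v_i}-\sum_jx_j^*\varphi(g_j).
\]
The first sum is at least $(1-\rho)\|v\|_b^2$. For the second, use $g_j\ge1/(1+\rho)$, the identity $g-\bone=A^Tv+A^T\{v^2/(\bone-v)\}$, and $\|A^Tv\|_{x^*}\le\|v\|_b$. They give
\[
\sum_jx_j^*\varphi(g_j)
\le\frac{1+\rho}{2}\Big(\|A^Tv\|_{x^*}+\frac{\rho}{1-\rho}\|v\|_b\Big)^2
\le\frac12\|A^Tv\|_{x^*}^2+2\rho\|v\|_b^2,
\]
because $(1+\rho)/(1-\rho)^2\le1+4\rho$. Put $Q=\|v\|_b^2-\frac12\|A^Tv\|_{x^*}^2$. Then $Q\ge\frac12\|v\|_b^2$, so $\Delta_n\ge(1-6\rho)Q$.

Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle_{x^*}$, onto the range of $A^T$. This range is $(\ker P)^\perp$, so
\[
Q=\langle f,(P-P^2/2)f\rangle_{x^*}\ge\tfrac12\lambda(2-\lambda)\|\Pi f\|_{x^*}^2 .
\]
Now $f=u_n-\psi_n=A^Tw_n+(\zeta_n-\psi_n)$. As $\zeta_n$ and $\psi_n$ are nonnegative, \eqref{eq:small} gives $\|f-\Pi f\|_{x^*}^2\le2\eta^2D_n$. Also $\|f\|_{x^*}^2\ge2(1-\rho)D_n$ by \eqref{eq:phi}. Therefore
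\[
\Delta_n\ge(1-12\eta)(1-2\eta-\eta^2)\lambda(2-\lambda)D_n
\ge(1-15\sqrt{d_n})\lambda(2-\lambda)D_n .
\]
In particular $\Delta_n\ge\lambda D_n/2$ for all $n\ge N$, so that $15\sqrt{d_n}\le\frac12e^{-\lambda(n-N)/4}$. This proves the first inequality in \eqref{eq:local}. The second follows from $\lambda\ge6\delta$.
\end{proof}

The proof rests on \eqref{eq:energy}. Monotonicity of a dual variable formed from summed residuals is a known tool for Bregman iterations with a quadratic data term; see \cite{burger}. The EM update differs from those iterations by nonlinear terms. Identity \eqref{eq:S} shows that the accumulated remainder has a favourable sign, and Lemma~\ref{lem:remainder} bounds its size.

We record a consequence for later use. Step 2 and \eqref{eq:energy} show that $D_n^2\le108\alpha^2\Lambda^2\Delta_n$ for all $n$. Summing the increments of $1/D_n$ gives $D_n\le108\alpha^2\Lambda^2/n$. Since $(n-k+1)F_n\le D_k$ for $k\le n$, the choice $k=\lceil n/2\rceil$ yields
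\begin{equation}\label{eq:F}
\sqrt{F_n}\le21\alpha\Lambda/n\qquad(n\ge1).
\end{equation}

\subsection{Inconsistent and signed systems}

Theorem~\ref{thm:main} also covers an inconsistent system, provided that $D(b,Ax)$ attains a finite minimum over probability vectors at some $y>0$. The Lagrange condition is then $A^T(b/Ay)=\bone$. Thus the columns of $\widehat A=\operatorname{diag}(b/Ay)A$ are probability vectors, and $\widehat Ay=b$. Scaling the rows of $A$ leaves $g_n$ in \eqref{eq:em} unchanged. The iterates therefore converge to a minimizer and satisfy \eqref{eq:global}--\eqref{eq:local}, with constants computed from $\widehat A$.

Next consider a consistent real system without zero rows or columns. Chae and Walker \cite{cw} embed it in a system with a nonnegative matrix by introducing negated copies of some unknowns. They then add a constant $t$ to every unknown and to the initial guess. For large $t$ the new system has a positive solution, so Theorem~\ref{thm:main} applies to it after normalization. Their general algorithm therefore converges geometrically even when the solution is not unique.

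In fact, $N=0$ for all sufficiently large $t$. As $t\to\infty$, the shifted initial guess $x_0$ and any fixed shifted solution $y$ tend, after normalization, to the same positive vector. So does $x^*$, because $D(y,x^*)\le D(y,x_0)$. Hence $D_0/\mu\to0$.

\subsection{Worst-case illustrations}\label{ssec:lower}

For a given system and initial guess, let $N^*$ be the least $N$ for which \eqref{eq:cw} holds. Let $\delta^*$ be the largest constant such that $D_{n+1}\le(1-\delta^*)D_n$ for all $n\ge0$. Every integer $T\ge1$ with $D_T>0$ satisfies
\begin{equation}\label{eq:test}
N^*\ge T-\delta^{-1}\log(D_0/D_T),\qquad
\delta^*\le T^{-1}\log(D_0/D_T).
\end{equation}
We first show that \eqref{eq:global} and \eqref{eq:N} are attained up to absolute constants.

\begin{theorem}\label{thm:two}
For any $\alpha\ge2$, $0<\mu\le1/2$ and $R\ge100$, there are a nonsingular $2\times2$ system and an initial guess with these parameters such that
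\[
R\le\Lambda\le9R,\qquad N^*\ge\frac{R}{64\delta},\qquad\delta^*\le\frac{71\delta}{R}.
\]
\end{theorem}

\begin{proof}
Put $\tau=1/\alpha$ and take
\[
A=\frac12\begin{pmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{pmatrix},\qquad
x^*=\begin{pmatrix}1-\mu\\ \mu\end{pmatrix},\qquad
x_0=\begin{pmatrix}1-\mu e^{-R}\\ \mu e^{-R}\end{pmatrix}.
\]
Then $\|A^{-1}\|_1=\alpha$, $\Gamma\le3$ and $D_0\le\mu R$, which gives the bounds on $\Lambda$. The entries of $b_n$ lie in $[1/4,3/4]$, so
\[
g_{n,2}-1=\frac{\tau^2x_{n,1}(\mu-x_{n,2})}{b_{n,1}b_{n,2}}\le16\delta .
\]
For $T=\lfloor R/(32\delta)\rfloor$ it follows that $x_{T,2}\le\mu e^{-R/2}$. Thus $D_T\ge\mu(R/2-1)\ge D_0/3$, and \eqref{eq:test} completes the proof.
\end{proof}

This example uses an initial guess close to the boundary. For the uniform initial guess, $R\le\log(1/\mu)$ and $D_0\le\log m_2$, so only the term $\Gamma D_0$ can make $\Lambda$ more than logarithmic. The next theorem shows that the power of $\Gamma$ in this term cannot be lowered.

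\begin{theorem}\label{thm:cascade}
Fix an integer $J\ge3$ and put $\theta=2^{1-J}$. There are $c,C>0$, depending only on $J$, with the following property. Let
\[
0<M\le c,\qquad0<\tau\le1,\qquad\exp(-M^{-1/4})\le\mu\le M .
\]
Then there is a nonsingular $3J\times3J$ system, with at most three nonzero entries in each column, such that for the uniform initial guess
\[
\min_jx_j^*=\mu,\qquad 2/\tau\le\alpha\le10/\tau,\qquad c/M\le\Gamma,\Lambda\le C/M,
\]
and
\[
N^*\ge\frac{c\Lambda^{1-\theta}}{\delta},\qquad
\delta^*\le\frac{C\delta\log(1/\mu)}{\Lambda^{1-\theta}}.
\]
Moreover, with $U=M^{\theta-1}$ and $T=\lfloor U/(\mu\tau^2)\rfloor$, some coordinate satisfies $x_{T,j}\le e^{-U}x_j^*$.
\end{theorem}

The system is a chain of $J$ blocks. While one unknown of a block is far too small, a second unknown compensates for it and overloads an equation of the next block. This pushes an unknown of that block still further down.

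\begin{proof}
Constants $c,C$ depend only on $J$ and may change from line to line. All limits are taken as $M\to0$ and are uniform in $\tau$, $\mu$ and the indicated range of $n$.

\emph{Step 1: the system.} Let $M_1=M^\theta$ and $M_{k+1}=M_k^2$. Then $M_J=M$ and $U=M_1/M\ge M^{-3/4}$. Put $(\nu_k,\tau_k)=(M_k,1)$ for $k<J$, and $(\nu_J,\tau_J)=(0,\tau)$. Block $k$ has unknowns $p_k,q_k,z_k$ and rows $(k,0),(k,+),(k,-)$, with unit vectors $e_k^0,e_k^+,e_k^-$. The columns of $A$ are
\begin{align*}
a^{(q_k)}&=e_k^0,\qquad a^{(z_k)}=\tfrac12(e_k^++e_k^-),\\
a^{(p_k)}&=(1-\nu_k)\Big(\frac12e_k^0+\frac{1+\tau_k}{4}e_k^++\frac{1-\tau_k}{4}e_k^-\Big)+\nu_ke_{k+1}^0 .
\end{align*}
Set $p_k^*=M_k$ for all $k$, $q_k^*=M_k$ for $k<J$, and $q_J^*=\mu$. Divide the remaining mass equally among the $z_k^*$, and let $b=Ax^*$. Then
\begin{equation}\label{eq:rows}
M_k\le b_{(k,0)}\le\tfrac52M_k,\qquad b_{(k,\pm)}\ge c .
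\end{equation}
Thus $\Gamma$ has order $1/M$. So does $\Lambda$, since $D_0\to\log3$ and $R\le M^{-1/4}$.

Let $A_0$ be the block diagonal matrix obtained by setting all $\nu_k$ to zero. Its columns satisfy
\[
e_k^\pm=a^{(z_k)}\pm\tau_k^{-1}\big(2a^{(p_k)}-a^{(q_k)}-a^{(z_k)}\big),
\]
so $\|A_0^{-1}\|_1=1+4/\tau$. Since $e_{k+1}^0=a^{(q_{k+1})}$, we have $A=A_0(I+B)$ with $\|B\|_1\le2M_1\le1/2$. This gives nonsingularity and the bounds on $\alpha$.

\emph{Step 2: bounds along the trajectory.} Write $p_k(n),q_k(n),z_k(n)$ for the entries of $x_n$, and $s_k^0,s_k^\pm$ for those of $b/b_n$. We omit $n$ when it is clear. From $z_k^*\varphi(z_k/z_k^*)\le D_0$ we get $z_k\ge c$, and hence $c\le s_k^\pm\le C$, for all $n$. By Pinsker's inequality,
\[
|s_k^\pm-1|\le C\sqrt{F_n}\le C/\sqrt{n+1}.
\]
Row $i$ contributes at most $b_i$ to any entry of $x_{n+1}$. For $n\ge C$ we therefore have $p_k(n+1)\le5M_k+\frac34p_k(n)$, and so
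\begin{equation}\label{eq:p}
p_k(n)\le C\{M_k+(3/4)^n\}\qquad(n\ge0).
\end{equation}

Define
\[
L_k(n)=2\log\frac{p_k(n)}{p_k^*}-\log\frac{q_k(n)}{q_k^*}-\log\frac{z_k(n)}{z_k^*}.
\]
By \eqref{eq:p} and $z_k\ge c$,
\begin{equation}\label{eq:q}
q_k(n)\le Cq_k^*e^{-L_k(n)}\qquad(n\ge1/M_k).
\end{equation}
One step multiplies $q_k$ by $s_k^0$ and $z_k$ by $\sigma_k=(s_k^++s_k^-)/2$. It multiplies $p_k$ by at least
\[
(1-\nu_k)(1-\omega_k)\frac{s_k^0+\sigma_k}{2},
\qquad\text{where}\quad\omega_k=\tau_k\frac{|s_k^+-s_k^-|}{s_k^++s_k^-}\le1-c .
\]
The identity
\[
b_{(k,+)}b_{n,(k,-)}-b_{(k,-)}b_{n,(k,+)}=\tfrac14(1-\nu_k)\tau_k(p_k^*z_k-p_kz_k^*)
\]
shows that $\omega_k\le C\tau_k^2|p_k^*z_k-p_kz_k^*|$. Consequently
\begin{equation}\label{eq:drift}
L_k(n+1)-L_k(n)\ge H_k(n)-C\nu_k-C\tau_k^2|p_k^*z_k-p_kz_k^*|,
\end{equation}
where
\[
H_k(n)=\log\frac{(s_k^0+\sigma_k)^2}{4s_k^0\sigma_k}\ge0 .
\]
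Summing \eqref{eq:drift} and using \eqref{eq:p}, we obtain
\begin{equation}\label{eq:sum}
L_k(n)\ge L_k(0)+\sum_{l<n}H_k(l)-C(1+M_kn).
\end{equation}

\emph{Step 3: passage from one block to the next.} Let $\ell_k=\{\log(1/M_1)\}^{1/(k+1)}$. Put $T_0=\ell_0$ and $T_k=\ell_kM_1/M_k^2$ for $1\le k\le J$. Then $M_kT_k=(\ell_k/\ell_{k-1})T_{k-1}$, and
\begin{equation}\label{eq:scales}
M_kT_k\to\infty,\qquad M_kT_k=o(T_{k-1}),\qquad T_{k-1}=o(T_k),\qquad T_{J-1}=\ell_{J-1}U .
\end{equation}
We claim that
\begin{equation}\label{eq:balance}
\Big|\frac{1-\nu_k}{2}(p_k-p_k^*)+q_k-q_k^*\Big|\le C\sqrt{M_kF_n}=o(M_k)
\qquad(n\ge T_k/2).
\end{equation}
For such $n$ we have $F_n\le C/T_k=o(M_k)$. By \eqref{eq:phi} and \eqref{eq:rows}, the residual $b_{n,(k,0)}-b_{(k,0)}$ is then $O(\sqrt{M_kF_n})$. For $k=1$ this residual is the expression inside the absolute value in \eqref{eq:balance}. For $k\ge2$ it has the additional term $\sqrt{M_k}(p_{k-1}-p_{k-1}^*)$. The difference of rows $(k-1,+)$ and $(k-1,-)$ is $(1-\nu_{k-1})p_{k-1}/2$, so Pinsker's inequality gives $|p_{k-1}-p_{k-1}^*|\le C\sqrt{F_n}$. This proves \eqref{eq:balance}.

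We now show by induction on $k\le J$ that
\begin{equation}\label{eq:claim}
L_k(n)\ge cT_{k-1}\qquad(T_{k-1}\le n\le T_k).
\end{equation}
Initially $L_k(0)=\log(q_k^*/M_k^2)+O(1)$. Thus $L_1(0)=T_0+O(1)$, and \eqref{eq:sum} and \eqref{eq:scales} give \eqref{eq:claim} for $k=1$. Also $L_k(0)\ge0$ for $k<J$, while $L_J(0)\ge-M^{-1/4}$ and $M^{-1/4}=o(T_{J-1})$.

Assume \eqref{eq:claim} for some $k<J$, and let $T_k/2\le n\le T_k$. By \eqref{eq:q}, $q_k=o(M_k)$. Then \eqref{eq:balance} forces $p_k=(3+o(1))M_k$, so
\[
b_{n,(k+1,0)}\ge\nu_kp_k=(3+o(1))M_{k+1}.
\]
By \eqref{eq:rows}, $s_{k+1}^0\le5/6+o(1)$, whereas $\sigma_{k+1}=1+o(1)$. Hence $H_{k+1}(n)\ge c$ throughout this range. For $T_k\le n\le T_{k+1}$, \eqref{eq:sum} now yields
\[
L_{k+1}(n)\ge L_{k+1}(0)+cT_k-C(1+M_{k+1}T_{k+1})\ge(c-o(1))T_k .
\]
This completes the induction.

\emph{Step 4: slow recovery of the last block.} We show that $L_J(T)\ge cT_{J-1}$. Note that $T\ge\max(T_{J-1},1/M)$. If $T\le T_J$, the claim is \eqref{eq:claim}. Otherwise consider the indices $\lfloor T_J\rfloor\le n<T$. As long as $L_J(n)\ge0$, \eqref{eq:q} gives $q_J\le C\mu$, and \eqref{eq:balance} gives
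\[
|p_J-p_J^*|\le C(\mu+\sqrt{MF_n}).
\]
Rows $(J,+)$ and $(J,-)$ sum to $z_J+p_J/2$, so $|z_J-z_J^*|\le C\sqrt{F_n}+|p_J-p_J^*|$. It follows that
\[
|p_J^*z_J-p_Jz_J^*|\le M|z_J-z_J^*|+|p_J-p_J^*|\le C(\mu+\sqrt{MF_n}).
\]
Recall that $\nu_J=0$. By \eqref{eq:drift} and \eqref{eq:F}, the total decrease of $L_J$ over these steps is at most
\[
C\tau^2\big(\mu T+\sqrt M\,\alpha\Lambda\log T\big)
\le C\big(U+M^{-1/2}\tau\log T\big)\le CU .
\]
Here we used $\log T\le2\log(1/\mu)+2\log(1/\tau)$, which gives $\tau\log T\le CM^{-1/4}$. Since $U=o(T_{J-1})$, the value of $L_J$ cannot become negative by time $T$, and $L_J(T)\ge cT_{J-1}$.

Now $T_{J-1}/U\to\infty$, so \eqref{eq:q} gives $q_J(T)\le\mu e^{-U}$ for small $M$. Thus $D_T\ge\mu(U-1)\ge\mu D_0$, and $\log(D_0/D_T)\le\log(1/\mu)=o(U)$. Both $\delta T$ and $\Lambda^{1-\theta}$ have order $U$. The remaining assertions follow from \eqref{eq:test}.
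\end{proof}

Taking $\tau=1$ and $\mu=M$ gives systems with $\|A^{-1}\|_1\le10$ and $N^*\ge c\delta^{-2+\theta}$. After that many iterations, one coordinate is still smaller than its true value by an exponentially large factor.

\subsection{Algorithm without a slow initial phase}

The delay above is caused by coordinates that become extremely small. Mixing with the uniform distribution prevents this, as in the fixed-share algorithm of Herbster and Warmuth \cite{hw}. We tie the amount of mixing to the residual divergence:
\begin{equation}\label{eq:mixed}
x_{n+1}=\frac{2\,x_n\circ g_n+(F_n/m_2)\bone}{2+F_n}.
\end{equation}
This update has no tuning parameter and adds $O(m_1+m_2)$ operations to each step. In the next theorem, $g_n$, $F_n$ and $D_n$ refer to the sequence \eqref{eq:mixed}.

\begin{theorem}\label{thm:mixed}
Assume that $A$ has full column rank and that $Ax^*=b$ with $x^*>0$. For any $x_0>0$, the sequence \eqref{eq:mixed} satisfies $D_1\le3\log(1/\delta)$ and
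\[
D_{n+1}\le\Big\{1-\frac{\delta}{2\log(1/\delta)}\Big\}D_n\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
We have $x_{n+1}\ge e^{-F_n/2}x_n\circ g_n$. Applying \eqref{eq:classical} to a single EM step from $x_n$ gives
\[
D_{n+1}\le D_n-F_n/2,\qquad F_{n+1}\le3F_n/2 .
\]
Let $n\ge1$. Since $1/m_2\ge\mu$,
\[
x_{n,j}\ge\frac{\mu F_{n-1}}{2+F_{n-1}}\ge\frac{\mu F_n}{3+F_n}.
\]
Put $V=\|x_n-x^*\|_1$. As $A$ is injective, $V^2\le2\alpha^2F_n$. If $V\le\mu$, then $x_n\ge x^*/2$. If $V>\mu$, then $x_{n,j}\ge\mu^3/(7\alpha^2)$. In both cases $x_{n,j}/x_j^*\ge e\delta^3$ for all $j$, which gives the bound on $D_1$.

For $t<1$, comparison of power series in $1-t$ shows that $\varphi(t)\le(1-\log t)(1-t)^2$. Together with \eqref{eq:phi}, this gives $\varphi(t)\le3\log(1/\delta)(t-1)^2$ for all $t\ge e\delta^3$. Therefore
\[
D_n\le3\log(1/\delta)\frac{V^2}{2\mu}\le\frac{\log(1/\delta)}{\delta}F_n,
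\]
and the result follows from $D_{n+1}\le D_n-F_n/2$.
\end{proof}

\section{Comparison with other convergence results}\label{sec:comparison}

Table~\ref{tab:comparison} lists guarantees of the form $D_{n+1}\le(1-\beta)D_n$. All of them require a positive limit.

\begin{table}[ht]
\centering
\caption{Contraction of the KL divergence to the limit. Only the dependence on $\mu$ is shown for \cite{mp}.}
\label{tab:comparison}
\medskip
\begin{tabular}{l|llll}
\hline
Result & Method & Matrix & Valid for & $\beta$\\
\hline
\cite[Theorem 2.1]{cw} & EM & nonsingular & large $n$ & $\delta$\\
\cite[Theorem 3.10]{mp} & mirror descent & any rank & $n\ge0$ & of order $\mu e^{-D_0/\mu}$\\
Theorem~\ref{thm:main} & EM & any rank & $n\ge0$ & $\delta/(144\Lambda)$\\
Theorem~\ref{thm:main} & EM & any rank & $n\ge(7\Lambda+900)/\delta$ & $\lambda/2\ge3\delta$\\
Theorem~\ref{thm:mixed} & update \eqref{eq:mixed} & injective & $n\ge1$ & $\delta/\{2\log(1/\delta)\}$\\
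\hline
\end{tabular}
\end{table}

\subsection{Results for the EM iteration}

The proof of \eqref{eq:cw} in \cite{cw} applies once $\min_jx_{n,j}\ge2\mu/3$. Combining it with $F_n\le D_0/(n+1)$ and Pinsker's inequality gives $N$ of order $D_0/(\mu\delta)$ for nonsingular $A$. Theorem~\ref{thm:main} replaces $D_0/\mu$ by $\Lambda$. By \eqref{eq:phi}, $\Lambda$ is never more than a constant times $1+D_0/\mu$, and it can be much smaller. For the uniform initial guess,
\[
\Lambda\le1+\log(1/\mu)+5\Gamma\log m_2,
\]
where $\Gamma$ can be read from the data. When $\alpha$, $\Gamma$ and $m_2$ are bounded, the estimate of $N$ thus improves from order $\mu^{-2}$ to order $\mu^{-1}\log(1/\mu)$. Theorem~\ref{thm:cascade} shows that, without a restriction on $\Gamma$, no exponent below $2$ works in all dimensions.

The limiting factor $(1-\lambda)^2$ in \eqref{eq:local} is that of the classical local theory \cite{dlr,hero,wang}. Theorem~\ref{thm:main} adds the time at which it takes effect and an explicit error term, and it allows solutions that are not isolated. The objective bound in \cite{zhao} is sublinear, but it needs no positive solution.

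\subsection{Results for mirror descent}

Malitsky and Posch \cite{mp} analyse entropic mirror descent for least squares with a Polyak-type step size. Their theorem is the nearest in form to \eqref{eq:global}, and it permits matrices with negative entries. Its global constant is exponentially small in $D_0/\mu$, whereas the constant in \eqref{eq:global} is at least of order $\delta/(1+D_0/\mu)$. The rates in \cite{cdfs} rest on a restricted form of relative strong convexity. They concern proximal gradient methods based on the Euclidean norm or on variants of Burg's entropy, with \eqref{eq:em} serving as a numerical benchmark.

\section{Discussion}\label{sec:discussion}

For a nonnegative system with a positive solution, the EM iteration reaches its geometric phase within $O(\Lambda/\delta)$ steps, and this order is attained. The cause of a long delay is that the iteration can push a coordinate far below its limit. For matrices of full column rank, the update \eqref{eq:mixed} prevents this.

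Some limitations remain. We have not treated limits on the boundary of the simplex. When the solution is not unique, $\mu$, $R$, $D_0$ and $\lambda$ refer to the solution selected by the iteration, and the a priori bound \eqref{eq:apriori} on its entries can be very small. For the uniform initial guess, our upper and lower bounds on $N^*$ in dimension $3J$ differ by a factor of order $\Lambda^{2^{1-J}}$. We have not determined the exact exponent in a fixed dimension.

\begin{thebibliography}{99}

\bibitem{burger}
Burger, M., Resmerita, E., and He, L. (2007).
Error estimation for Bregman iterations and inverse scale space methods in image restoration.
\emph{Computing}, 81:109--135.

\bibitem{cw}
Chae, M. and Walker, S.~G. (2016).
An EM based iterative method for solving large sparse linear systems.
arXiv:1609.00670.

\bibitem{cdfs}
Chirinos-Rodr\'iguez, J., Daniele, C., F\'evotte, C., and Soubies, E. (2026).
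On the linear convergence of Bregman proximal gradient methods with applications to Kullback--Leibler regression.
arXiv:2607.05539.

\bibitem{clerc}
Clerc, A., Martin, S., Papadakis, N., and Steidl, G. (2026).
Reinterpreting EMML as mirror descent for constrained maximum likelihood estimation.
arXiv:2602.13063.

\bibitem{ct}
Csisz\'ar, I. and Tusn\'ady, G. (1984).
Information geometry and alternating minimization procedures.
\emph{Statistics \& Decisions}, Supplement 1:205--237.

\bibitem{dlr}
Dempster, A.~P., Laird, N.~M., and Rubin, D.~B. (1977).
Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 39:1--38.

\bibitem{hw}
Herbster, M. and Warmuth, M.~K. (1998).
Tracking the best expert.
\emph{Machine Learning}, 32:151--178.

\bibitem{hero}
Hero, A.~O. and Fessler, J.~A. (1995).
Convergence in norm for alternating expectation-maximization (EM) type algorithms.
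\emph{Statistica Sinica}, 5:41--54.

\bibitem{kunstner}
Kunstner, F., Kumar, R., and Schmidt, M. (2020).
Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent.
arXiv:2011.01170.

\bibitem{lucy}
Lucy, L.~B. (1974).
An iterative technique for the rectification of observed distributions.
\emph{Astronomical Journal}, 79:745--754.

\bibitem{mp}
Malitsky, Y. and Posch, A. (2025).
Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias.
arXiv:2505.02614.

\bibitem{richardson}
Richardson, W.~H. (1972).
Bayesian-based iterative method of image restoration.
\emph{Journal of the Optical Society of America}, 62:55--59.

\bibitem{vardilee}
Vardi, Y. and Lee, D. (1993).
From image deblurring to optimal investments: Maximum likelihood solutions for positive linear inverse problems.
\emph{Journal of the Royal Statistical Society, Series B}, 55:569--612.

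\bibitem{vsk}
Vardi, Y., Shepp, L.~A., and Kaufman, L. (1985).
A statistical model for positron emission tomography.
\emph{Journal of the American Statistical Association}, 80:8--20.

\bibitem{walker}
Walker, S.~G. (2017).
An iterative algorithm for solving sparse linear equations.
\emph{Communications in Statistics--Simulation and Computation}, 46:5113--5122.

\bibitem{wang}
Wang, Q. (2026).
Expectation-maximization as a spectrally governed relaxation flow.
arXiv:2605.07818.

\bibitem{zhao}
Zhao, R. (2021).
Convergence rate analysis of the multiplicative gradient method for PET-type problems.
arXiv:2109.05601.

\end{thebibliography}

\end{document}
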